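# The optimal rate for estimating recombination from a time series of haplotype samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic time series record recombination as it happens, but how precisely they determine its rate has been unclear. A continuously observed Wright–Fisher diffusion can reveal the rate exactly, in which case it sets no limit on estimators that use real data. Here we ask what can be learned from finite samples. Suppose that $m\ge1$ haplotypes are sampled at each of $n$ equally spaced times in a fixed window, and let $k=\min(n,\sqrt{nm})$. We show that the smallest attainable error is $k^{-d/2+o(1)}$. The exponent $d$ is random: it is the Hausdorff dimension of the set of times at which a haplotype is missing from the population although both of its alleles are present. We construct an estimator that attains this rate without knowing $d$, the mutation rates, or the form of selection, and we prove that knowing the mutation and selection parameters does not improve the exponent. With $M$ haplotypes in total, the best rate over all deterministic sampling designs is $M^{-d/4+o(1)}$.

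## 1 Introduction

Most recombination events are invisible in genetic data, because they produce a haplotype that was already common. The informative events are those that restore a missing haplotype. This observation underlies the four-gamete test (Hudson and Kaplan, 1985), and Neher and Leitner (2010) used it to estimate the recombination rate of HIV from serial samples. Serial samples now also come from ancient DNA and experimental evolution. One would like to know how accurately they can determine the recombination rate $\rho$, how sequencing effort should be spread over time, and whether recombination can be separated from recurrent mutation and selection.

To bound the performance of practical estimators, Griffiths and Jenkins (2023) supposed that the whole path of the diffusion of haplotype frequencies is observed on $[0,T]$. They found that the information can become infinite when a haplotype frequency reaches zero, so that $\rho$ is recovered exactly. Their bound is then empty. They suggested discarding frequencies below a threshold, but left open what the threshold should be and how much information would survive.

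In this paper we answer the question for finite samples from an unobserved path. Let $d_T$ be the Hausdorff dimension of the set of times before $T$ at which some haplotype is absent while both its alleles are present. For $m$ haplotypes at each of $n$ equally spaced times, with $T$ fixed, Theorems 2 and 3 show that the optimal error is
$$
k^{-d_T/2+o(1)},\qquad k=\min(n,\sqrt{nm}).
$$
One haplotype per time point is enough. The exponent depends on the realised history, so two replicate populations with identical parameters can admit different rates of convergence. Without mutation, $d_T=1$ as soon as an allele has been lost.

The closest earlier results concern continuous observation. Exact recovery at a boundary was also found for the immigration rate of a branching diffusion (Overbeck, 1998) and for mutation rates (Jenkins, 2024). Selection, in contrast, can be estimated consistently only over a growing horizon (Watterson, 1979; Sant et al., 2022). Work on the drift of discretely observed square-root and Wright–Fisher diffusions also uses a growing horizon, and assumes that the state is seen without sampling error (Ben Alaya et al., 2017; Ning, 2026; Pilipović et al., 2026). Two features of our rate have analogues elsewhere. The skewness of a Brownian motion is learned from its zero set at rate $n^{-1/4}$ (Lejay et al., 2014), and measurement noise reduces $n$ observations of a diffusion to an effective $\sqrt n$ (Gloter and Jacod, 2001).

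Section 2 computes $d_T$ and relates it to a truncated form of the information. Section 3 proves an information inequality for arbitrary designs, constructs an estimator that matches it, describes the values taken by $d_T$, and treats multiple loci. Section 4 adds selection, and Section 5 discusses what remains open.

## 2 Missing haplotypes in diffusion paths

### 2.1 Two-locus model

Let $E=\{1,\dots,K\}\times\{1,\dots,L\}$ be the set of haplotypes, where $K,L\ge2$. Their frequencies $X(t)$ follow the diffusion on the simplex with generator
$$
\mathcal L=\frac12\sum_{a,c\in E}x_a(\delta_{ac}-x_c)\partial_a\partial_c+\sum_{c\in E}\mu_c(x)\partial_c,\qquad \mu_c(x)=b_c(x)-\gamma_cx_c .
$$
For $c=(i,j)$ we write $R_c(x)=x_{i\cdot}x_{\cdot j}$ for the product of the two allele frequencies, and
$$
b_c(x)=b_c(x;\varphi)=\rho R_c(x)+\sum_{a\ne c}u_{ac}x_a,\qquad \gamma_c=\rho+\sum_{a\ne c}u_{ca},\qquad \varphi=(\rho,u).
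$$
Thus $b_c$ is the influx into haplotype $c$. The mutation rates are $u_{(i,j),(i',j)}=\frac12\theta_AP^A_{ii'}$ and $u_{(i,j),(i,j')}=\frac12\theta_BP^B_{jj'}$, and are zero between haplotypes differing at both loci. This is the model of Griffiths and Jenkins (2023).

We assume $\rho>0$, but any of the mutation rates may vanish. The law of $X(0)$ is arbitrary and does not depend on $\rho$. We fix $\gamma\ge1+\max_c\gamma_c$, and $C$ denotes a constant that does not depend on the sampling design.

The quadratic variation of $F(X(t))$ grows at rate
$$
\Gamma(F)=\sum_{a,c}x_a(\delta_{ac}-x_c)\,\partial_aF\,\partial_cF ,
$$
which is the variance of $\partial_aF(x)$ when $a$ is drawn from $x$.

We use three standard facts about the solution $Y^\alpha$ of $dY=\frac\alpha2dt+\sqrt Y\,dW$, for which $4Y^\alpha$ is a squared Bessel process of dimension $2\alpha$ (Revuz and Yor, 1999, Ch. XI; Bertoin, 1999; Ikeda and Watanabe, 1977).

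* **(B1)** If $\alpha>0$ and $Y^\alpha(0)=0$, the zero set in every interval $[0,t)$ has Hausdorff dimension $(1-\alpha)^+$.
* **(B2)** If $\alpha<1$ and $Y^\alpha(0)=y$, the time to reach zero and the maximum before that time are $y$ times finite random variables whose laws do not depend on $y$.
* **(B3)** A solution with the same starting point and Brownian motion, and with an adapted drift at most $\alpha/2$, stays below $Y^\alpha$. The reverse comparison also holds, and both may be applied up to a stopping time.

### 2.2 The exponent

Define
$$
\mathcal Z_c=\{t\ge0:\ X_c(t)=0<R_c(X(t))\},\qquad d_T=\dim_H\Big([0,T)\cap\bigcup_c\mathcal Z_c\Big).
$$
The dimension of the empty set, and a supremum over it, are taken to be zero. We compute $d_T$ from a more general statement that will be needed again.

**Proposition 1.** *Let $F\ge0$ be smooth on a relatively open subset $O$ of the simplex. Suppose that $\Gamma(F)=\omega F$ with $\omega$ continuous, and that $\omega=1$ and $\mathcal LF>0$ wherever $F=0$. Almost surely, for all rational $s\geq 0$ and all $s'>s$, the set*
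$$
\{t\in[s,s'):\ X(t)\in O,\ F(X(t))=0\}
$$
*has Hausdorff dimension equal to the supremum over it of $(1-2\mathcal LF(X(t)))^+$.*

*Proof.* Let $U\subset O$ be an open set on which $\frac12\le\omega\le2$ and $0<\alpha_1\le2\mathcal LF/\omega\le\alpha_2$. Fix a rational $s_1$, and suppose that $F(X)$ has a zero at or after $s_1$ before $X$ leaves $U$. From the first such zero, run $F(X)$ on the clock $\int\omega(X(t))dt$. By (B3) it lies between $Y^{\alpha_1}$ and $Y^{\alpha_2}$ until $X$ leaves $U$.

The change of clock is bi-Lipschitz. So by (B1), in any interval $[s_1,s_2)$ during which $X\in U$, the zero set is either empty or has dimension between $(1-\alpha_2)^+$ and $(1-\alpha_1)^+$.

Every zero $t\in[s,s')$ belongs to such an interval inside $[s,s')$, with rational endpoints, with $U$ from a fixed countable family, and with $\alpha_1,\alpha_2$ arbitrarily close to $2\mathcal LF(X(t))$. The result follows from countable stability of Hausdorff dimension. ∎

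Taking $F=x_c$ and $O=\{R_c>0\}$ gives, almost surely,
$$
d_T=\sup\big\{(1-2b_c(X(t)))^+:\ c\in E,\ t\in\mathcal Z_c\cap[0,T)\big\}. \tag{1}
$$
The exponent is therefore set by the weakest influx experienced by a missing haplotype.

The next result says that a haplotype much rarer than its alleles is likely to go missing.

**Proposition 2.** *Fix $c$ and $0<\alpha<1$. There is a function $\pi$, with $\pi(\delta)\to0$ as $\delta\to0$, having the following property. If $X(0)=x$ and $0<x_c\le\delta R_c(x)$, then with probability at least $1-\pi(\delta)$ there is a time $t\le x_c/\sqrt\delta$ at which either $t\in\mathcal Z_c$ or $2b_c(X(t))>\alpha$.*

*Proof.* Put $t_0=x_c/\sqrt\delta$, and run $X_c$ on the clock $\int(1-X_c)dt$. While $2b_c\le\alpha$ and $X_c\le(1-\alpha)/2$, this clock has speed at least $\frac12$ and the drift is at most $\alpha/(1+\alpha)<\frac12$. Since $x_c\le\delta$, (B2) and (B3) show that with probability tending to one, uniformly in $x$, either $X_c$ reaches zero or $2b_c$ exceeds $\alpha$ by time $t_0$.

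Each of the two factors of $R_c$ starts at some $p\ge R_c(x)\ge t_0/\sqrt\delta$. It has bounded drift, and its quadratic variation grows at rate at most $2p$ until it leaves $(0,2p)$. By Doob's inequality it leaves this interval by time $t_0$ with probability $O(t_0/p)=O(\sqrt\delta)$. ∎

### 2.3 Truncated information

A *design* consists of deterministic times $0<t_1<\dots<t_n\le T$ and sample sizes $m_1,\dots,m_n\ge1$, with total $M$. Given $X$, the data are independent draws, $m_i$ of them from $X(t_i)$. The *resolution* of the design is
$$
k=\begin{cases}\min(n,\sqrt M)&\text{if }t_i=iT/n\text{ for all }i,\\ \sqrt M&\text{otherwise.}\end{cases}
$$
A design is *regular* if $t_i=iT/n$ and $m_i=m$ for all $i$.

Let $\kappa$ vanish from $t_n$ onwards, solve $\kappa'=\kappa^2/2$ between sampling times, and satisfy $\kappa(t_i-)=\kappa(t_i)+m_i$. This is the usual deterministic approximation to the number of ancestors, at time $t$, of all later samples. If $q(t)$ is the time from $t$ to the next sample, the differential equation gives
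$$
\int_0^T\kappa(t)^2dt\le2M,\qquad \kappa(t)\le2/q(t). \tag{2}
$$

The information in a continuously observed path is $\int_0^T\sum_c(R_c-X_c)^2/X_c\,dt$. For sampled data its role will be played by
$$
J_t=\int_0^t\sum_{c}\frac{R_c(X(s))}{X_c(s)+1/\kappa(s)}\,ds ,
$$
in which the singularity is cut off at the reciprocal of the number of ancestors.

**Proposition 3.** *For any sequence of designs with $k\to\infty$ and any $\eta>0$, $\ \mathbb P(J_T>k^{d_T+\eta})\to0$.*

*Proof.* Fix $c$, and write $J(I)$ for its contribution over a deterministic interval $I=[s,s']$. We prove three bounds.

(a) *We have $\mathbb EJ([0,T])\le Ck$, and $\mathbb EJ(I)\le C$ if $I$ has length at most $k^{-2}$.*

If $k=\sqrt M$, use $J(I)\le\int_I\kappa$, (2), and the Cauchy–Schwarz inequality. If $k=n$, apply Itô's formula between consecutive sampling times to $q/(q+X_c)$, which takes values in $[0,1]$. Its drift is at most
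$$
\gamma-\frac{X_c^2}{(q+X_c)^3}-\frac{\rho R_c\,q}{(q+X_c)^2}\le\gamma-\min\Big(\frac14,\frac\rho2\Big)\frac{R_c}{q+X_c},
$$
as one sees by separating the cases $X_c\ge q$ and $X_c<q$. By (2), each sampling interval therefore contributes at most $C$ in expectation.

(b) *For $0<\alpha<1$, $\ \mathbb E[J(I);\ 2b_c\ge\alpha\text{ on }I]\le Ck^{1-\alpha}$.*

Fix $t\in(s,s']$ and $z>0$, and solve $\psi'=\psi^2/2+\gamma\psi$ on $[s,t]$ with $\psi(t)=z$. By Itô's formula,
$$
t'\mapsto\exp\Big(-\psi(t')X_c(t')-\frac\alpha2\int_{t'}^t\psi\Big)
$$
is a supermartingale until $2b_c$ falls below $\alpha$. Also $\frac12\int_s^t\psi=\log(z/\psi(s))-\gamma(t-s)$ and $\psi(s)\le2/(t-s)$. Hence
$$
\mathbb E[e^{-zX_c(t)};\ 2b_c\ge\alpha\text{ on }I]\le C(z(t-s))^{-\alpha}.
$$
Multiplying by $e^{-z/\kappa(t)}$ and integrating over $z$ and $t$ bounds the expectation in (b) by
$$
C\int_I(t-s)^{-\alpha}\kappa(t)^{1-\alpha}dt .
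$$
Hölder's inequality and (2) bound this by $CM^{(1-\alpha)/2}$, since $2\alpha/(1+\alpha)<1$. For equally spaced times we may instead use $\kappa\le2/q$. The $i$th sampling interval meeting $I$ then contributes at most $Ci^{-\alpha}$, for a total of $Cn^{1-\alpha}$.

(c) *Let $0<\alpha<1$, and let $\Omega_0$ be the event that $2b_c\le\alpha$ on $I$ and $\mathcal Z_c\cap[s,s')=\emptyset$. Then $J(I)=O_{\mathbb P}(\log k)$ on $\Omega_0$.*

For $0<\delta<1$, consider the inequality
$$
X_c(t)\ge\delta\min(R_c(X(t)),\,s'-t). \tag{3}
$$
Apply Proposition 2 at the first point of a finite grid in $I$ at which (3) fails. This shows that the probability that $\Omega_0$ occurs and (3) fails on the grid is at most $\pi(\delta)$. By continuity, refining the grid gives the same bound for failure anywhere in $I$.

So almost surely on $\Omega_0$, (3) holds throughout $I$ for some $\delta>0$. The integrand of $J(I)$ is then at most $\delta^{-1}(1+1/(s'-t))$. Use this up to time $s'-k^{-2}$, and use (a) afterwards.

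To finish, choose $\varepsilon<\min(\eta/2,1/3)$ with $1/\varepsilon$ an integer. Divide $[0,T]$ into a fixed number of intervals, so short that with probability as close to one as we wish, $2b_c(X)$ oscillates by at most $\varepsilon$ on each. For one of these intervals $I$, let $\alpha$ be the largest multiple of $\varepsilon$ in $[0,1-\varepsilon]$ such that $2b_c\ge\alpha$ on $I$. There are finitely many possible values of $\alpha$.

If $\alpha\ge1-d_T-2\varepsilon$, then (a) or (b) gives $J(I)=O_{\mathbb P}(k^{d_T+2\varepsilon})$. Otherwise $2b_c\le\alpha+2\varepsilon<1-d_T$ on $I$. By (1), $\mathcal Z_c$ then misses $[s,s')$, and (c) applies. Summing over the intervals and over $c$ completes the proof. ∎

## 3 Theory for time series of samples

### 3.1 General designs

The likelihood of the data has no tractable form. We could bound its information by revealing the ancestral recombination graph, but this would expose every recombination event, including those that recreate a common haplotype. Instead we enlarge the graph so that each recombination event can be mistaken for a coalescence, and we reveal only the counts of types. The enlarged experiment has an explicit likelihood.

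In this subsection we fix $0<\rho_0<\rho_1$, and estimators may depend on the mutation rates. Some averaging over $\rho$ is necessary, because a constant estimator is exact at one point.

**Theorem 1.** *There is a constant $C$ such that, for every design, every estimator $\tilde\rho$, and all $r>0$ and $v\ge1$,*
$$
\int_{\rho_0}^{\rho_1}\mathbb P_\rho\big(|\tilde\rho-\rho|\le r,\ J_T\le v\big)\,d\rho\le C(r^2v)^{1/3}.
$$

*Proof.* Choose one value of $\gamma$ for all $\rho\in[\rho_0,\rho_1]$. Let $a\star a'$ be the haplotype with the first allele of $a$ and the second allele of $a'$, and put
$$
Q_\rho(a,a';c)=\rho\,\mathbb I\{c=a\star a'\}+u_{ac}\mathbb I\{c\ne a\}+(\gamma-\gamma_a)\mathbb I\{c=a\}.
$$
Then $\sum_cQ_\rho(a,a';c)=\gamma$ and $\mu_c(x)=\sum_{a,a'}x_ax_{a'}Q_\rho(a,a';c)-\gamma x_c$.

*Step 1: the enlarged graph.* Given finitely many leaves at specified times, their *standard graph* is built backwards in time. Each pair of lineages merges at rate 1, and each lineage branches at rate $\gamma$ into an ordered pair of parents. At time 0 the lineages draw types independently from $X(0)$. Types are then passed forwards, and the child of parents of types $a,a'$ receives type $c$ with probability $Q_\rho(a,a';c)/\gamma$.

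By moment duality, the types at the leaves are distributed as conditionally independent draws from $X$ at the corresponding times. For one time see Ethier and Kurtz (1993); the Markov property gives the statement for several times.

Build a graph $\mathcal G$ from the leaves of the design by the same rules, with one addition: *at each merger, with probability $\frac14$, start two extra leaves.* Backwards in time, its number of lineages $\Lambda(t)$ increases by $m_i$ at $t_i$, and otherwise jumps
$$
\ell\to\ell-1\ \text{ at rate }\tfrac38\ell(\ell-1),\qquad \ell\to\ell+1\ \text{ at rate }\tfrac18\ell(\ell-1+8\gamma). \tag{4}
$$
The law of $\Lambda$ does not depend on $\rho$. The generator of (4), applied to any positive integer power of $\ell$, is bounded above, so the process does not explode and has finite moments. Its drift is $-\ell^2/4+(\gamma+\frac14)\ell$.

By Jensen's inequality, $y(t)=\frac12e^{-(\gamma+1/4)(T-t)}\mathbb E\Lambda(t)$ decreases in backward time at rate at least $y^2/2$ between sampling times. Its jumps are at most $m_i$. Thus $y\le\kappa$, and
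$$
\mathbb E\Lambda(t)\le C\kappa(t). \tag{5}
$$

*Step 2: coupling with the diffusion.* Attach to $\mathcal G$, one at a time, infinitely many auxiliary leaves at each rational time. Their lineages branch at rate $\gamma$, and merge at rate 1 with each other and with each lineage already present. These mergers create no extra leaves.

At every finite stage, all pairs merge at rate 1 and all lineages branch at rate $\gamma$. The part ancestral to the true and auxiliary leaves is therefore a standard graph. We can consequently define $X$ from the limiting frequencies among auxiliary leaves, extended by continuity. Then $X$ and the data have the required joint law.

Now let $\tau$ be the time of the $i$th upward jump in (4), counted backwards from $T$, and suppose it goes from $\ell$ to $\ell+1$. Condition on the untyped graph $\mathcal G$ from $T$ back to this jump. By the strong Markov property, the part ancestral to these $\ell+1$ lineages and to the auxiliary leaves before $\tau$ is again a standard graph. Hence:

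(∗) Under this conditioning, $X$ has its usual law on $[0,\tau]$. Given that path, the $\ell+1$ types are independent draws from $X(\tau)$.

*Step 3: an explicit likelihood.* Condition on the path of $\Lambda$ and read $\mathcal G$ forwards. Independently for each upward jump from $\ell$, the jump was a branching with probability $8\gamma/(\ell-1+8\gamma)$, and otherwise was a merger with extra leaves. Relabelling the lineages uniformly after each event shows that the participants in successive events are chosen independently and uniformly. So the counts of types evolve as follows.

* At a sampling time, $m_i$ uniformly chosen individuals are removed. Their types are the data.
* At a downward jump of (4), a uniformly chosen individual is duplicated.
* At an upward jump of (4), an ordered pair is removed uniformly from the $\ell+1$ individuals, and one individual is added. If the pair has types $a,a'$ and the remaining counts are $N$, the new individual has type $c$ with probability
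$$
p_\rho(c)=\frac{N_c+8Q_\rho(a,a';c)}{\ell-1+8\gamma}. \tag{6}
$$

In the last case the pair consists either of two parents or of two extra leaves, and we do not reveal which.

Let the *record* consist of $\Lambda$, the initial counts, and the types removed and added at each event. It contains the data, and its likelihood depends on $\rho$ only through the factors (6). The derivative $\partial_\rho Q_\rho(a,a';c)$ is bounded and vanishes unless $c\in\{a,a\star a'\}$, where $Q_\rho\ge\min(\rho_0,1)$. The Fisher information of one draw from (6) is therefore at most $CV$, where
$$
V=\frac1{\ell-1+8\gamma}\Big(\frac1{N_{a\star a'}+1}+\frac1{N_a+1}\Big).
$$
The value of $V$ is known before the draw.

*Step 4: the size of the information.* If $N_c$ is binomial with parameters $\ell-1$ and $x_c$, then $\mathbb E(N_c+1)^{-1}\le2/(1+\ell x_c)$. Use this with (∗), and sum over the upward jumps by means of their rate (4). With $\Lambda'$ a copy of $\Lambda$ independent of $X$, we obtain
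$$
\mathbb E\sum_\tau V_\tau\,\mathbb I\{J_\tau\le v\}\le\frac14\,\mathbb E\int_0^T\mathbb I\{J_t\le v\}\sum_c\frac{(R_c(X(t))+X_c(t))\,\Lambda'(t)}{1+\Lambda'(t)X_c(t)}\,dt .
$$
The integrand is increasing and concave in $\Lambda'(t)$. By (5) the right side is at most $C(v+T|E|)\le Cv$. Therefore, for any $v'\ge1$,
$$
\mathbb P_\rho\Big(\sum_\tau V_\tau>v',\ J_T\le v\Big)\le Cv/v'. \tag{7}
$$

*Step 5: conclusion.* Cut the record just before the first draw that would take the running total of $V$ above $v'$. Let $f_\rho$ be the density of the cut record with respect to its law at $\rho_0$. Given $\Lambda$, it takes finitely many values, and its support does not depend on $\rho$.

The score is a sum of martingale differences, so the Fisher information is at most $Cv'$. Hence $\int|\partial_\rho f_\rho|\le C\sqrt{v'}$, and
$$
\int\sup_\rho f_\rho\le1+\int_{\rho_0}^{\rho_1}\!\!\int|\partial_\rho f_\rho|\,d\rho\le C\sqrt{v'} .
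$$
If no cut was made, the cut record determines $\tilde\rho$. By Fubini's theorem,
$$
\int_{\rho_0}^{\rho_1}\mathbb P_\rho\Big(|\tilde\rho-\rho|\le r,\ \sum_\tau V_\tau\le v'\Big)d\rho\le2r\int\sup_\rho f_\rho\le Cr\sqrt{v'}.
$$
We may assume $r^2v\le1$. Combine this bound with (7), taking $v'=v(r^2v)^{-1/3}$. ∎

Since $J_T\le\int\kappa\le\sqrt{2MT}$, no design gives an error of smaller order than $M^{-1/4}$. The bound for a particular history is as follows.

**Theorem 2.** *For any sequence of designs with $k\to\infty$, any estimators $\tilde\rho$, and any $\eta>0$,*
$$
\int_{\rho_0}^{\rho_1}\mathbb P_\rho\big(|\tilde\rho-\rho|\le k^{-d_T/2-\eta}\big)\,d\rho\longrightarrow0 .
$$

*Proof.* By Proposition 3 and dominated convergence, we may restrict to the event $J_T\le k^{d_T+\eta/2}$. On each of the finitely many events $\{i\eta\le d_T<(i+1)\eta\}$, apply Theorem 1 with $r=k^{-i\eta/2-\eta}$ and $v=k^{(i+3/2)\eta}$. Then $r^2v=k^{-\eta/2}\to0$. ∎

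### 3.2 An estimator for regular designs

Consider a regular design. If $m>n$, discard all but $n$ haplotypes from each sample; this leaves $k$ unchanged. We may thus suppose that $m\le n$ and $k=\sqrt{nm}$.

Put $g=\lceil\sqrt{n/m}\,\rceil$ and $h=gT/n$. Block $j$ consists of the $g$ sampling times in $((j-1)h,jh]$, and an incomplete final block is discarded. There are at most $k$ blocks, and
$$
k\le gm\le2k,\qquad T/k\le h\le2T/k .
$$
Let $N_{jc}$ be the number of copies of $c$ in block $j$, and let $\hat X_j=N_j/(gm)$.

The frequency of a rare haplotype cannot be estimated accurately enough to be substituted into a likelihood. We eliminate it by finding two statistics whose means depend on it in the same way, but which depend differently on the influx.

For $z\in[0,1]$, let $\psi_z$ on $[0,2h]$ vanish at $2h$, solve $\psi'=\psi^2/2$ between sampling times, and jump down by $zm$ at each sampling time of block 1. Define $\psi_*$ in the same way, but with jumps of size $m$ in block 2. All these functions are at most $2k$. So $\psi'\le k\psi$, which gives $\psi_*(0)\ge ke^{-4T}$.

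The function $\psi_z$ is continuous and increasing in $z$, and $\psi_0(0)=0<\psi_*(0)<\psi_*(h)=\psi_1(0)$. We can therefore define $w\in(0,1)$ and $\lambda$ by
$$
\psi_w(0)=\psi_*(0),\qquad \lambda=\int_0^{2h}(\psi_*-\psi_w). \tag{8}
$$
From $\psi_w(0)\le2kw$ and $\int_h^{2h}\psi_*=\int_0^h\psi_1$ we get
$$
w\ge\tfrac12e^{-4T},\qquad Te^{-4T}\le\lambda\le8T .
$$
These constants depend only on the design. When $m=n$ they are $w=2/(2+T)$ and $\lambda=-2\log w$.

**Proposition 4.** *Let $(N,z,\psi)$ be either $(N_{1c},w,\psi_w)$ or $(N_{2c},1,\psi_*)$, and set $0^0=1$. Uniformly in the starting point $x$,*
$$
\mathbb E_x(1-z)^N=\exp\Big(-\psi(0)x_c-b_c(x)\int_0^{2h}\psi\Big)\big(1+O(k^{-1/2}\log k)\big)+O(k^{-2}).
$$

*Proof.* The left side is the mean of $\Pi=\prod_i(1-zX_c(t_i))^m$, where $t_i$ runs over the relevant block. Put $y=k^{-3/4}$. By the exponential martingale inequality, $X_c$ started at $2y$ leaves $(y,3y)$ within time $2h$ with probability at most $2\exp(-k^{1/4}/C)$.

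If $x_c\ge2y$, then $\Pi\le e^{-zky}$ outside an event of this probability. Both the left side and the exponential on the right are then $O(k^{-2})$.

If $x_c<2y$, let $\tau$ be the first time that $X_c=3y$ or $|X-x|=k^{-1/2}\log k$. The same inequality gives $\mathbb P(\tau\le2h)=O(k^{-2})$. The process
$$
Z(t)=\exp\Big(-zm\sum_{t_i\le t}X_c(t_i)-\psi(t)X_c(t)-b_c(x)\int_t^{2h}\psi\Big)
$$
is continuous and at most 1. By Itô's formula its drift is $Z(t)\epsilon(t)$, where
$$
\epsilon(t)=-\tfrac12\psi(t)^2X_c(t)^2+\psi(t)\big[b_c(x)-\mu_c(X(t))\big].
$$
Before $\tau$ we have $|\epsilon|\le Ck^{1/2}\log k$. Optional stopping of $Z(t)\exp(-\int_0^t\epsilon)$ at $\tau\wedge2h$ gives
$$
Z(0)=\big(1+O(k^{-1/2}\log k)\big)\,\mathbb E[Z(2h);\tau>2h]+O(k^{-2}).
$$
Finally, on $\{\tau>2h\}$ we have $Z(2h)=\Pi\,(1+O(ky^2))$, and $ky^2=k^{-1/2}$. ∎

By (8) and Proposition 4, the estimating function
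$$
\xi_{jc}(\varphi')=\exp\big(\lambda b_c(\hat X_{j-1};\varphi')\big)\,\mathbb I\{N_{j+1,c}=0\}-(1-w)^{N_{jc}}
$$
is nearly centred at the true parameter. Here $j$ is any block other than the first and last.

We do not know in advance which part of the series is informative, so we test every part, as in the multiresolution criteria of Davies and Kovac (2001). For a set $B$ of consecutive indices, let
$$
A_{Bc}=\sum_{j\in B}\mathbb I\{N_{j+1,c}=0\}.
$$
Let $\mathcal C$ be the compact set of all $\varphi'=(\rho',u')$, with coordinates in $[0,\log k]$, such that
$$
\Big|\sum_{j\in B}\xi_{jc}(\varphi')\Big|\le(\log k)^2\sqrt{A_{Bc}+1}\qquad\text{for all }B\text{ and }c. \tag{9}
$$
Define $\hat\rho$ to be the smallest value of $\rho'$ in $\mathcal C$, or zero if $\mathcal C$ is empty.

### 3.3 Separating recombination from mutation

The constraints (9) measure the total influx into a missing haplotype. Its mutational part is linear in the frequencies, while its recombinational part is quadratic. To separate them we show that the frequencies vary sufficiently along $\mathcal Z_c$, even over a very short time.

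For a state $x$, let $S=S_A\times S_B$, where $S_A$ and $S_B$ consist of the alleles present in $x$ and those reachable from them by mutation. The mean allele frequencies solve the linear mutation equations, so the diffusion started at $x$ remains supported on $S$. Put
$$
f(y)=\big(R_c(y),\,(y_a)_{a\in S\setminus\{c\}}\big).
$$

**Proposition 5.** *Suppose that $X(0)=x$, with $x_c=0<R_c(x)$ and $2b_c(x)<1$. Almost surely, for every $\delta>0$, the vectors $f(X(t))$ with $t\in\mathcal Z_c\cap(0,\delta)$ span $\mathbb R^{|S|}$.*

*Proof.* We may take $\delta$ so small that, before $\delta$, $2b_c<1$ and no allele of $x$ is lost. By Proposition 1, the set $\mathcal Z=\mathcal Z_c\cap(0,\delta)$ accumulates at 0.

Suppose that $F$ satisfies the hypotheses of Proposition 1 on $O$, that $F(y)\ge y_c$, and that $\mathcal LF>b_c$ wherever $F=0$. Then, almost surely:

(†) The set $\{t\in\mathcal Z:X(t)\in O,\ F(X(t))=0\}$ contains no non-empty relatively open subset of $\mathcal Z$.

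Otherwise the zero sets of $F(X)$ and $X_c$ would coincide on some short interval, where Proposition 1 would assign them different dimensions.

*Step 1: times at which $X(t)$ has support $S\setminus\{c\}$ are dense in $\mathcal Z$.* In a non-empty relatively open subset of $\mathcal Z$, choose $t$ for which the support is largest. By continuity the support is constant near $t$ in $\mathcal Z$. For $a\neq c$, apply (†) with $F=y_c+y_a$ and $O=\{b_a>0\}$. It follows that every $a\ne c$ with positive influx is present at time $t$.

Since $\rho>0$, every combination of present alleles other than $c=(i,j)$ is therefore present. Some $j'\ne j$ is present, because $X_{i\cdot}(t)>0=X_{ij}(t)$. If a present allele $i_1$ can mutate to $i_2$, then $(i_2,j')\ne c$ has positive influx, so $i_2$ is present. The same holds at the other locus. The support is thus $S\setminus\{c\}$.

*Step 2: differentiating along $\mathcal Z$.* Fix a polynomial $G$. On $O=\{\Gamma(G)>0\}$ put
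$$
H=\frac{G}{2\sqrt{\Gamma(G)}},\qquad F=y_c+H^2 .
$$
Then $\Gamma(H)=\frac14$ wherever $G=0$, and locally
$$
\Gamma(F)=y_c(1-y_c)+4H^2\Gamma(H)+O(y_c|H|).
$$
So $\Gamma(F)/F$ extends continuously by 1 to $\{F=0\}$. On that set $\mathcal LF=b_c+\frac14$.

By (†), if $G(X)$ vanishes on $\mathcal Z$ then so does $\Gamma(G)(X)$. Recall that $\Gamma(G)$ is a variance. By Step 1 and continuity, $(\partial_a-\partial_{a'})G$ then vanishes along $\mathcal Z$ for all $a,a'\in S\setminus\{c\}$.

Repeat the argument for these derivatives, and let $t\downarrow0$ in $\mathcal Z$. We find that $G$ and all its derivatives along the face spanned by $S\setminus\{c\}$ vanish at $x$. Hence $G$ vanishes on that face.

*Step 3.* The span in the statement decreases as $\delta\downarrow0$ and is eventually constant. By Blumenthal's zero–one law its limit is deterministic. If the limit is a proper subspace, there is a deterministic $\nu\ne0$ such that $G=\nu\cdot f$ vanishes along $\mathcal Z$ for small $\delta$.

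By Step 2, $G$ vanishes on the face. At each vertex of the face $R_c=0$, so the coefficients of all the $y_a$ are zero. Since $R_c(x)>0$, the coefficient of $R_c$ is zero too. This contradicts $\nu\ne0$. ∎

**Theorem 3.** *Consider regular designs with $n\to\infty$ and any sample sizes $m=m(n)\ge1$. For every $\rho>0$, all mutation rates, and every $\eta>0$, with probability tending to one we have $\varphi\in\mathcal C$ and*
$$
\sup_{(\rho',u')\in\mathcal C}|\rho'-\rho|\le k^{-d_T/2+\eta}.
$$
*In particular, $\mathbb P(|\hat\rho-\rho|\le k^{-d_T/2+\eta})\to1$.*

*Proof.* We use the following consequence of the inequality of Freedman (1975), obtained by a union bound over dyadic values of the variance. For at most $k$ uniformly bounded adapted variables $\zeta_i$, with probability $1-O(k^{-3})$,
$$
\Big|\sum_i(\zeta_i-\mathbb E_{i-1}\zeta_i)\Big|\le C\Big(\log k\sum_i\mathbb E_{i-1}\zeta_i^2\Big)^{1/2}+C\log k. \tag{10}
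$$
For $\zeta_i\in[0,1]$ this implies $\sum\mathbb E_{i-1}\zeta_i\le C(\sum\zeta_i+\log k)$. There are $O(k^2)$ pairs $(B,c)$, so with probability tending to one the applications below hold for all of them.

*Step 1: the true parameter satisfies (9).* Let $\bar\xi_{jc}$ be $\xi_{jc}(\varphi)$ with $\hat X_{j-1}$ replaced by $X((j-1)h)$. Put
$$
e_{jc}=\exp\big(-\psi_*(0)X_c((j-1)h)\big),\qquad e_{Bc}=\sum_{j\in B}e_{jc}\le k .
$$
Let $\mathbb E'$ denote expectation given the path and the samples up to time $(j-1)h$. Proposition 4 and (8) give
$$
|\mathbb E'\bar\xi_{jc}|\le Ce_{jc}k^{-1/2}\log k+Ck^{-2},\qquad \mathbb E'\bar\xi_{jc}^2\le Ce_{jc}+Ck^{-2},
$$
and also $e_{jc}\le C\,\mathbb E'\mathbb I\{N_{j+1,c}=0\}+Ck^{-2}$. Applying (10) separately to even and odd $j$, we obtain
$$
\Big|\sum_{j\in B}\bar\xi_{jc}\Big|\le C\log k\,\sqrt{e_{Bc}+1},\qquad e_{Bc}\le C(A_{Bc}+\log k). \tag{11}
$$
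By Hoeffding's inequality and the exponential martingale inequality, with probability tending to one,
$$
\max_j|\hat X_{j-1}-X((j-1)h)|\le k^{-1/2}\log k. \tag{12}
$$
Restoring $\hat X_{j-1}$ therefore changes the sum by at most $CA_{Bc}k^{-1/2}\log k\le C\log k\sqrt{A_{Bc}}$. So at $\varphi$ the left side of (9) is at most $C(\log k)^{3/2}\sqrt{A_{Bc}+1}$, and $\varphi\in\mathcal C$ for large $k$.

*Step 2: absence from the population leads to absence from the samples.* Let $D_{Bc}$ count the $j\in B$ for which $X_c$ has a zero in $[(j-2)h,(j-1)h]$. Let $\sigma_j$ be the first such zero, or $(j-1)h$ if there is none.

On $\{X_c(\sigma_j)=0\}$, the conditional mean of $X_c((j-1)h)$ given the past at $\sigma_j$ is at most $\gamma h$. By Jensen's inequality, that of $e_{jc}$ is at least $e^{-4\gamma T}$. Apply (10) to $e_{jc}\mathbb I\{X_c(\sigma_j)=0\}$, which is determined by time $\sigma_{j+1}$, and then use (11). This gives
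$$
D_{Bc}\le C(A_{Bc}+\log k). \tag{13}
$$

*Step 3: the size of $\mathcal C$.* If $d_T\le\eta$, the claim follows from $\rho,\rho'\in[0,\log k]$. Otherwise, by (1), there are $c$ and $t\in\mathcal Z_c\cap[0,T)$ with
$$
1-2b_c(X(t))>d_T-\eta>0. \tag{14}
$$
For a rational $s\le t$ close enough to $t$, the first zero $\sigma\ge s$ of $X_c$ has the same properties. By the strong Markov property, Proposition 5 holds at all of these countably many stopping times.

Define $S$ and $f$ from $X(\sigma)$. There are then times $s_1,\dots,s_{|S|}\in\mathcal Z_c\cap(\sigma,T)$, each satisfying (14), and a number $\delta>0$ such that
$$
\max_l|\nu\cdot f(X(s_l))|\ge3\delta|\nu|\qquad\text{for all }\nu .
$$
Choose open intervals $I_l$ with $s_l\in I_l\subset(\sigma,T)$, on which $|f(X(t))-f(X(s_l))|\le\delta$. All these choices depend on the path but not on the design.

Let $B_l$ be the set of $j$ with $[(j-2)h,(j+1)h]\subset I_l$. By Proposition 1, the zeros of $X_c$ in a compact neighbourhood of $s_l$ inside $I_l$ have Hausdorff dimension greater than $d_T-\eta$. Lower box dimension is at least Hausdorff dimension. So for large $k$, (13) gives
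$$
A_{B_lc}\ge k^{d_T-\eta}\qquad\text{for every }l.
$$

Now take $\varphi'\in\mathcal C$, and put $\nu=(\rho'-\rho,(u'_{ac}-u_{ac})_{a\in S\setminus\{c\}})$. For $j\in B_l$ the vector $\hat X_{j-1}$ is supported on $S$, so
$$
b_c(\hat X_{j-1};\varphi')-b_c(\hat X_{j-1};\varphi)=\nu\cdot f(\hat X_{j-1}).
$$
By (12), for large $k$ there is an $l$ for which this difference has constant sign and modulus at least $\delta|\nu|$ throughout $B_l$. The function $b\mapsto e^{\lambda b}$ has derivative at least $\lambda$ on $[0,\infty)$. Subtracting the sums in (9) for $\varphi'$ and $\varphi$ therefore gives
$$
\lambda\delta|\nu|A_{B_lc}\le2(\log k)^2\sqrt{A_{B_lc}+1}.
$$
Hence $|\rho'-\rho|\le C\delta^{-1}(\log k)^2k^{-(d_T-\eta)/2}$. This is at most $k^{-d_T/2+\eta}$ once $k$ exceeds a finite threshold depending only on the path. ∎

Theorems 2 and 3 together identify the optimal rate. The range of $\rho'$ over $\mathcal C$ is also a confidence interval, with coverage tending to one and with the optimal exponent for its width.

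### 3.4 Values of the exponent

**Theorem 4.** *Suppose that all haplotypes are present at time 0.*

1. *For all parameter values, $T>0$ and $0<\eta<1$, both $\{d_T=0\}$ and $\{d_T>1-\eta\}$ have positive probability.*
2. *If $\theta_A,\theta_B>0$ and $P^A,P^B$ are irreducible, then $d_T\uparrow1$ almost surely as $T\to\infty$.*
3. *Without mutation, the first time $\tau$ at which an allele is lost is almost surely finite, and $d_T=1$ for every $T>\tau$.*

*Proof.* 1. In the interior the diffusion is elliptic with smooth coefficients. By the support theorem (Stroock and Varadhan, 1972), it has positive probability of staying there until time $T$, and then $d_T=0$. It also has positive probability of lying, at time $T/2$, in any given non-empty open subset of the interior.

Take $c=(1,1)$. Since $b_c$ vanishes at the vertex $(2,2)$, the set of interior points with $2b_c<\eta/4$ and $x_c<\delta R_c$ is non-empty. From this set, the probability that $2b_c$ exceeds $\eta/2$ within time $\sqrt\delta$ tends uniformly to zero with $\delta$. For small $\delta$, Proposition 2 then gives probability at least $\frac12$ of reaching $\mathcal Z_c$ within time $\sqrt\delta<T/2$, with $2b_c\le\eta/2$. Now apply (1).

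2. By the Feller property, the probability of lying in an open set at a given time is lower semicontinuous in the starting point. The bound just obtained is therefore uniform on compact subsets of the interior.

By duality, $\mathbb E_x\prod_cX_c(1)$ is bounded below uniformly in $x$, since mutation alone can give separate lineages any prescribed types. So from any state, $X(1)$ lies in a fixed compact subset of the interior with probability bounded below. Each successive period of length 2 therefore has conditional probability bounded below of containing a time in $\mathcal Z_c$ with $2b_c<\eta$.

3. Each allele frequency is a Wright–Fisher martingale, so $\tau<\infty$. Suppose that $X_{i\cdot}(\tau)=0$, and let $c=(i,1)$ and $c'=(i,2)$. Before $\tau$, $R_c$ and $R_{c'}$ are positive, and $b_c,b_{c'}\to0$ as $t\uparrow\tau$. By (1), it suffices to show that zeros of $X_cX_{c'}$ accumulate at $\tau$ from the left.

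If they do not, there is a rational $s<\tau$ such that $X_c,X_{c'}>0$ and $|\mu_c|,|\mu_{c'}|\le\frac18$ on $[s,\tau)$. Put $\Sigma=X_c+X_{c'}$ and $Y=X_c/\Sigma$. While these conditions hold,
$$
dY=\frac{(1-Y)\mu_c-Y\mu_{c'}}{\Sigma}\,dt+\sqrt{\frac{Y(1-Y)}{\Sigma}}\,dW ,
$$
and the bounded process $\sqrt{Y(1-Y)}$ has drift at most $-1/(8\Sigma)$. Hence $\int_s^\tau dt/\Sigma<\infty$ almost surely on this event. The drift and quadratic variation of $\log\Sigma$ are then finite up to $\tau$, which contradicts $\Sigma(\tau)=0$. ∎

In particular, no mutation rate is large enough to keep the population away from the boundary. This is consistent with the exact recoveries that Griffiths and Jenkins (2023, Table 1) saw in simulations with $\theta_A=\theta_B=5$.

### 3.5 Multiple loci

Consider any finite number of loci, with crossover rate $\rho_j>0$ between loci $j$ and $j+1$. Suppose that every mutation changing a single locus has positive rate. Let $R^j_c(x)$ be the product of the frequencies of the parts of $c$ to the left and right of this breakpoint, so that
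$$
b_c=\sum_j\rho_jR_c^j+\sum_{a\ne c}u_{ac}x_a .
$$
Define $\mathcal C$ by (9) with this influx, and define $d_T^j$ and $J_T$ with $R^j_c$ in place of $R_c$.

**Corollary 1.** *Theorems 2 and 3 hold for each $\rho_j$, with exponent $d^j_T$. The other crossover rates may be known in Theorem 2, and need not be known in Theorem 3.*

*Proof.* Section 2 uses only that $R^j_c$ is a product of two marginal frequencies and that $b_c\ge\rho_jR^j_c$. In Theorem 1, add the other crossovers to $Q$ and to $\gamma_c$. In Proposition 5 and Theorem 3, let $S$ be the set of all haplotypes and include every $R_c^i$ in $f$. Two points need checking.

In Step 1 of Proposition 5, the haplotypes other than $c$ are connected by single mutations. So if every $a\ne c$ with positive influx is present, then all $a\ne c$ are present.

In Step 3, every $R^i_c$ vanishes at each vertex $a\ne c$, so the linear coefficients are again zero. Now mix equally two haplotypes, one differing from $c$ only at locus $i$ and the other only at locus $i+1$. At this point $R_c^i=\frac14$ and $R_c^{i'}=0$ for $i'\ne i$. So the coefficient of each $R^i_c$ is zero. ∎

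## 4 The effects of natural selection

The continuous-path estimator of Griffiths and Jenkins (2023) is unaffected by selection when there is no epistasis. For the rate of convergence no such restriction is needed. Add to $\mu_c$ the term
$$
x_c\Big(s_c(t,x)-\sum_ax_as_a(t,x)\Big),
$$
where the fitnesses $s_c$ are bounded and measurable. This allows dominance, epistasis, frequency dependence and changing environments.

**Corollary 2.** *Equation (1), Theorems 2 and 3, and Corollary 1 remain true under selection. The estimator $\hat\rho$ and the set $\mathcal C$ need no modification.*

*Proof.* The added drift is the covariance matrix of the diffusion applied to the bounded vector $s$. By Girsanov's theorem, the path laws on $[0,T]$ with and without selection are equivalent (Dawson, 1978). Almost sure statements are therefore preserved.

The sampling mechanism is the same under both laws. So the density of the joint law of path and data is a function of the path alone, and does not depend on the design. Events whose neutral probability tends to zero thus have probability tending to zero under selection. For Theorem 2, apply the same argument to the measures $d\rho\,\mathbb P_\rho$. ∎

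## 5 Discussion

The explosion of information in a continuously observed diffusion survives sampling as a polynomial rate of convergence. The threshold below which frequencies cease to matter is the reciprocal of the number of ancestors of later samples. For regular designs the effective threshold is $1/k$, and the information comes from the roughly $k^{d_T}$ blocks of time in which a haplotype is missing.

This has a direct consequence for design. With a budget of $M$ haplotypes, any regular design with at least $\sqrt M$ time points attains the error $M^{-d_T/4+o(1)}$, and no deterministic design has a better exponent. With $n$ equally spaced time points, taking more than $n$ haplotypes at each does not improve the exponent. Ignorance of the mutation rates and of selection costs nothing on this scale.

Several questions remain. We have determined the exponent but not the factor $k^{o(1)}$ or a limit distribution. The threshold in (9) was chosen for the proof and would need calibration before use on data. We have assumed that haplotypes are phased, and that the effective population size, which fixes the unit of time, is known. Finally, our lower bound concerns designs fixed in advance. An experimenter who samples more intensively whenever a haplotype disappears may do better, and it would be interesting to know by how much.
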